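# The Dimension of Smooth and Convex Convergence Rate Abstractions

Claude

*Autonomous unpublished manuscript*

**An Exact Bound and a Square-Root Law for Linear Weakly-Hard Control Loops**

*Technical Report, January 2027*

**Abstract.** A convergence rate abstraction is a small dynamical system that bounds the state of a control loop under every pattern of skipped controller executions. Gaukler et al. showed that their one-dimensional abstraction can fail to certify a loop that is stable under $(m,K)$-weak execution, and asked how complicated a successful abstraction must be. We answer this for linear loops and for abstractions whose updates are either differentiable at the origin or convex and monotone. For $1\le m<K$, the worst-case number of states is exactly $1+\min(m,K-m)$. Letting the update depend on up to $|K-2m|$ past scheduling decisions saves no state. Small abstractions in this class obey a square-root law as $K\to\infty$. If a loop is stable at execution ratio $\eta=m/K$, two states certify every fixed ratio above $\sqrt\eta$ for the same window. Every fixed ratio in $[\eta,\sqrt\eta)$ requires, in the worst case, dimension plus memory of order $K$. Certificates built from pairwise one-step Lyapunov inequalities require exactly $\binom Km$ nodes in the worst case.

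## 1 Motivation

Under $(m,K)$-weak execution, a controller runs in at least $m$ of any $K$ consecutive periods [HR95]. Gaukler, Rheinfels, Ulbrich and Roppenecker [GRUR19] analyze such loops through a scalar recursion

$$v_{k+1}=\rho_{\sigma_k}v_k+\beta|w_k|,\qquad |x_k|\le v_k, \tag{1}$$

where $\sigma_k=1$ marks a skipped execution and $w_k$ is a disturbance. The bound holds for every execution pattern. It therefore survives a transient overload, and a scheduler can evaluate it at run time.

The price is pessimism. Section 7 of [GRUR19] gives a $(1,2)$-stable linear loop that no recursion (1) certifies. It asks whether stable abstractions exist in general, whether they must be nonlinear or multi-dimensional, and whether it helps to let the rate depend on earlier decisions. We determine how far these extensions can go when the updates are smooth or convex.

### 1.1 Problem Illustration

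Consider the linear loops that are stable whenever at least 81 of any 100 executions succeed. For smooth or convex abstractions without memory, our results give the following worst-case sizes.

| Constraint to be certified | Number of abstract states |
|---|---|
| $(81,100)$ | exactly 20 |
| $(85,100)$ | at least 10 |
| $(m',100)$ with $90\le m'\le 99$ | exactly 2 |

The first row is unchanged if the update may inspect the previous 62 decisions. A graph of pairwise one-step Lyapunov inequalities for that row may need $\binom{100}{81}>10^{20}$ nodes.

### 1.2 Solution Statement

For the upper bounds, we charge a fixed factor for every violation of the constraint. Detecting a violation involves two counts, of skips and of executions. A positive linear system can hold one count in the index of a coordinate and the other in its magnitude. Only the smaller count then costs states.

For the lower bounds, we use this detector itself as the control loop. We find $1+\min(m,K-m)$ execution patterns whose dominant eigenvectors must be linearly independent in the linearization of any smooth or convex certifying abstraction (Theorem 7.2). The same loop gives the lower bounds for the square-root law (Corollary 8.2) and for Lyapunov graphs (Theorem 9.2).

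## 2 Notation

- $|x|$ is the Euclidean norm, $\|A\|$ the spectral norm, and $\operatorname{spr}(A)$ the spectral radius. The unit vectors of $\mathbb R^d$ are $e_0,\dots,e_{d-1}$. Vector inequalities are componentwise.
- A *word* $u$ is a finite string over $\{0,1\}$, of length $|u|$. The letter $0$ is an execution and $1$ is a skip. Powers denote repetition, and a *factor* is a contiguous subword.
- For matrices $A_0,A_1$ and $u=\sigma_0\cdots\sigma_{k-1}$, we set $A_u:=A_{\sigma_{k-1}}\cdots A_{\sigma_0}$.
- Throughout, $1\le m\le m'<K$, $\bar m:=K-m$ and $\bar m':=K-m'$.

## 3 Problem Statement

### 3.1 Problem Setting

**Given** is a linear loop

$$x_{k+1}=A_{\sigma_k}x_k+w_k,\qquad x_k\in\mathbb R^n,\quad \sigma_k\in\{0,1\}. \tag{2}$$

A *violation* is a word that begins and ends with $1$, has exactly $\bar m+1$ ones, and has at most $m-1$ zeros. A word or sequence is *$(m,K)$-admissible* if none of its factors is a violation.

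This is the usual constraint: a violation has length at most $K$, and any $K$ consecutive letters with more than $\bar m$ ones contain a violation. Appending zeros preserves admissibility. We define $(m',K)$-admissibility in the same way, but reserve the term "violation" for $(m,K)$.

The loop is *$(m,K)$-stable* if there are $\alpha\ge1$ and $\rho\in(0,1)$ such that

$$\|A_u\|\le\alpha\rho^{|u|}\quad\text{for all $(m,K)$-admissible words }u. \tag{3}$$

### 3.2 Goal

We seek the least $d$ such that every $(m,K)$-stable loop, of any dimension $n$, has a $d$-dimensional abstraction certifying $(m,K)$. We also ask how much smaller $d$ can be if only the stricter constraint $(m',K)$ must be certified.

## 4 Formal Definition of Multi-Dimensional Abstractions

**Definition 4.1 (Abstraction with $d$ States and Memory $h$).** Let $\mathcal V$ be $\mathbb R^d$ or $[0,\infty)^d$. Put $\tau_k:=(\sigma_{k-h},\dots,\sigma_k)$, with $\sigma_j:=0$ for $j<0$. An *abstraction* of (2) is a system

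$$v_{k+1}=F_{\tau_k}(v_k)+\beta|w_k|,\qquad v_0=\iota(x_0),$$

with $F_\tau:\mathcal V\to\mathcal V$, $F_\tau(0)=0$, $\beta\in\mathcal V$ and $|\iota(x_0)|\le C_0|x_0|$, that guarantees

$$|x_k|\le|v_k|\quad\text{for all }k,\ x_0,\ \sigma\text{ and }w. \tag{4}$$

It *certifies* $(m',K)$ if it is uniformly exponentially stable under that constraint. That is, there are $C$ and $\mu<1$ such that $|v_k|\le C\mu^{k-j}|v_j|$ for $w\equiv0$, every $(m',K)$-admissible $\sigma$, every initial time $j\le k$, and every initial value $v_j\in\mathcal V$.

As in [GRUR19, Definition 6.1], the guarantee is not restricted to admissible sequences. With that restriction, (3) would already give a scalar bound for the undisturbed loop, but one that is invalid under overload.

**Definition 4.2 (Regular Abstraction).** An abstraction is *regular* if one of the following holds:

- **Smooth case.** For every $\tau$ there is a real matrix $D_\tau$ with $F_\tau(v)=D_\tau v+o(|v|)$ as $v\to0$.
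- **Convex case.** $\mathcal V=[0,\infty)^d$, and every component of every $F_\tau$ is convex and nondecreasing.

It is *positive linear* if $h=0$ and $F_\sigma(v)=M_\sigma v$ with entrywise nonnegative matrices $M_\sigma$.

Regular updates include (1), reduced linear models with entries of any sign, linear comparison systems for vector Lyapunov functions, and maxima of nonnegative linear maps. Our upper bounds for Definition 4.1 are positive linear. Our lower bounds use the guarantee only for $w\equiv0$.

## 5 Related Work and Contribution

Scalar bounds for weakly-hard loops appear in [HLZ19] and [GRUR19]. Their pessimism is shown by the counterexample in [GRUR19] and experimentally in [HCLZ20]. Vector-valued comparison systems go back to the vector Lyapunov functions of [Bel62].

More accurate analyses represent the constraint by a graph [LA17, VPW+21, VPM22, LSA24]. They are closely related to path-complete Lyapunov functions [AJPR14] and their counterparts for constrained switching [PEDJ16]. Recent work searches for small path-complete graphs [NJ26]. Ahmadi and Jungers [AJ16] prove complexity lower bounds for several templates of Lyapunov functions under arbitrary switching. In that setting every exponentially stable linear loop has a stable scalar abstraction, so their obstruction differs from ours. Converse Lyapunov theorems for average dwell time are given in [DT24].

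Several of our tools are classical. The two-state construction is a leaky bucket [Cru91]. Exchanging prefixes and suffixes of words is the fooling-set method [Bir92], whose linear counterpart is the Hankel rank bound [CP71]. The graph used for the upper bound in Theorem 9.2 is a constraint automaton of the known kind; see [VPM22].

Our contributions are the exact dimension, the square-root threshold, and the matching lower bound for graphs with arbitrary rates. We know of no earlier result of these forms. A rank bound does not apply directly, because an abstraction need only dominate the loop and may have arbitrarily large overshoot. The proofs therefore work with spectral radii.

## 6 Construction of Abstractions

### 6.1 The Cost of a Violation

Let $\nu(u)$ be the largest number of pairwise disjoint violations in $u$.

**Lemma 6.1 (Growth under Arbitrary Execution).** If (3) holds, there is $\Gamma\ge1$ such that

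$$\|A_u\|\le\alpha\rho^{|u|}\Gamma^{\nu(u)}\quad\text{for every word }u. \tag{5}$$

*Proof.* Let $L:=\max(\|A_0\|,\|A_1\|)$ and $\Gamma:=\max(1,\alpha L/\rho)$. Repeatedly remove the shortest inadmissible prefix of $u$. This produces at most $\nu(u)$ pieces and an admissible remainder. Each piece $b$ is admissible without its last letter, so $\|A_b\|\le L\alpha\rho^{|b|-1}\le\Gamma\rho^{|b|}$. Multiplying these bounds and applying (3) to the remainder gives (5). ∎

### 6.2 Monitors

**Definition 6.2 (Monitor).** Consider a directed graph on the nodes $0,\dots,d-1$. Each edge has a label in $\{0,1\}$ and a real *score*, with at most one edge per source, target and label. Node $0$ has two *idle loops* of score zero, one for each label. Scores add along walks.

The graph is a *monitor for $(m',K)$* if:

- **(M1)** Every violation labels a walk from $0$ to $0$ of positive score.
- **(M2)** There are $C$ and $\delta>0$ such that every walk with an $(m',K)$-admissible label and $\ell$ non-idle edges has score at most $C-\delta\ell$.

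**Lemma 6.3 (From Monitors to Abstractions).** Suppose a monitor for $(m',K)$ has $d$ nodes. For all $\rho\in(0,1)$ and $\Gamma\ge1$, there is an $(m',K)$-stable pair of nonnegative $d\times d$ matrices $M_0,M_1$ with

$$(M_u)_{00}\ge\rho^{|u|}\Gamma^{\nu(u)}\quad\text{for every word }u. \tag{6}$$

Consequently, every $(m,K)$-stable loop has a positive linear abstraction with $d$ states that certifies $(m',K)$.

*Proof.* Let $T>1$. Set $(M_\sigma)_{ji}:=\rho T^{a}$ if there is an edge $i\to j$ with label $\sigma$ and score $a$. Set all other entries to zero.

**Lower bound.** Read $u$ by using the walks from (M1) on $\nu(u)$ disjoint violations, and idle loops elsewhere. There are finitely many violations, so (6) holds for large $T$.

**Stability.** Let $u$ be $(m',K)$-admissible and of length $k$. From a given node, at most $\binom k\ell d^\ell$ walks with label $u$ use exactly $\ell$ non-idle edges. By (M2), every column sum of $M_u$ is at most

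$$\rho^k\sum_{\ell}\binom k\ell d^\ell T^{C-\delta\ell}=T^C\bigl(\rho(1+dT^{-\delta})\bigr)^k .$$

For large $T$, this decays exponentially.

**Guarantee.** Take $\alpha,\rho,\Gamma$ from (5), and define

$$v_{k+1}=M_{\sigma_k}v_k+\alpha|w_k|e_0,\qquad v_0=\alpha|x_0|e_0 .$$

By (5) and (6), $\|A_u\|\le\alpha(M_u)_{00}$ for every $u$. Superposition gives $|x_k|\le e_0^\top v_k\le|v_k|$. ∎

**Lemma 6.4 (Three Monitors).** There are monitors for $(m,K)$ with $\bar m+1$ nodes and with $m+1$ nodes. If $m'^2>K(m-1)$, there is a monitor for $(m',K)$ with two nodes.

*Proof.* To verify (M2), cut a walk at its visits to $0$ and discard the idle loops. The remaining pieces are *excursions* from $0$ to $0$ and at most two incomplete pieces. It suffices to show that, for admissible labels, excursions of length $\ell$ score at most $-\delta\ell$, and incomplete pieces score at most a constant minus $\delta\ell$. Let $o$ and $z$ be the numbers of ones and zeros in a piece.

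**Counting skips.** Use the nodes $0,\dots,\bar m$ and the following non-idle edges.

| Edge | Label | Score |
|---|---|---|
| $j-1\to j$, for $1\le j\le\bar m$ | 1 | $0$ |
| $j\to j$, for $1\le j\le\bar m$ | 0 | $-2$ |
| $\bar m\to0$ | 1 | $2m-1$ |

The excursions read exactly the words that begin and end with $1$ and have $o=\bar m+1$. Their score is $2m-1-2z$, which proves (M1).

An admissible excursion has $z\ge m$, length $K+1+(z-m)$, and score $-1-2(z-m)$. An incomplete piece has length at most $z+\bar m+1$ and score at most $2m-1-2z$. Thus (M2) holds with $\delta=1/(K+1)$.

**Counting executions.** Use the nodes $0,\dots,m$ and the following non-idle edges.

| Edge | Label | Score |
|---|---|---|
| $0\to1$, and $j\to j$ for $1\le j\le m$ | 1 | $2$ |
| $j\to j+1$, for $1\le j<m$ | 0 | $0$ |
| $j\to0$, for $1\le j\le m$ | 1 | $1-2\bar m$ |

An excursion scores $2(o-\bar m)-1$, and every violation labels an excursion. This proves (M1).

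Every piece has $z\le m-1$. An admissible piece therefore has $o\le\bar m$ and length less than $K$, and an admissible excursion scores at most $-1$. Thus (M2) holds with $\delta=1/K$.

**A leaky bucket.** Use the nodes $0,1$, a small $\varepsilon>0$, and the following non-idle edges.

| Edge | Label | Score |
|---|---|---|
| $0\to1$ and $1\to1$ | 1 | $1$ |
| $1\to1$ | 0 | $-\bar m'/m'-\varepsilon$ |
| $1\to0$ | 1 | $1-\bar m'-\varepsilon$ |

An excursion scores

$$o-\bar m'\left(1+\frac z{m'}\right)-\varepsilon(1+z). \tag{7}$$

Every violation labels an excursion, of score at least

$$\bar m+1-\bar m'\left(1+\frac{m-1}{m'}\right)-\varepsilon m=\frac{m'^2-K(m-1)}{m'}-\varepsilon m .$$

This is positive for small $\varepsilon$, which proves (M1).

Now split an $(m',K)$-admissible word at every $m'$-th zero, omitting those zeros. Each part has fewer than $m'$ zeros and hence at most $\bar m'$ ones. Therefore $o\le\bar m'(1+z/m')$. It follows that (7) is at most $-\varepsilon(1+z)$, while the length is at most $K(1+z)$. The score of an incomplete piece exceeds (7) by at most $\bar m'+\varepsilon$. Thus (M2) holds with $\delta=\varepsilon/K$. ∎

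### 6.3 The Witness Loop

**Definition 6.5 (Witness Loop).** Put

$$\kappa:=(2K)^{2K},\qquad \Gamma_*:=\kappa^{2^K}.$$

Apply Lemma 6.3 with $\rho=1/2$ and $\Gamma=\Gamma_*$ to the smaller of the two monitors for $(m,K)$. The *witness loop* is (2) with $A_\sigma:=M_\sigma$.

This loop has dimension $1+\min(m,\bar m)$ and is $(m,K)$-stable. It describes a fully actuated plant with matrix $A_1$ and feedback gain $A_0-A_1$, whose input is zero after a skip.

The spectral radius of a nonnegative matrix is at least each diagonal entry. Moreover, $\operatorname{spr}(A_u)$ is invariant under cyclic rotation of $u$. Hence (6) gives

$$\operatorname{spr}(A_u)\ge
\begin{cases}
2^{-|u|}&\text{for every word }u,\\
2^{-|u|}\,\Gamma_*&\text{if a rotation of }u\text{ contains a violation.}
\end{cases} \tag{8}$$

The lower bounds use only (8). We have not optimized $\Gamma_*$.

## 7 Application to $(m,K)$-Weak Execution

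We first replace a regular abstraction by matrices. Fix a word $s$ with $|s|\ge h$. Call a nonempty word $b$ an *$s$-block* if $sb$ ends with $s$. When $s$ is followed by $s$-blocks, the memory has the same content at the start of each block.

**Lemma 7.1 (Linearization).** Suppose a regular abstraction of a linear loop has $d\le K$ states and memory $h\le|s|$, and certifies $(m',K)$. Then there are a constant $C_1$ and real $d\times d$ matrices $D_b$, indexed by the $s$-blocks, such that $D_{bb'}=D_{b'}D_b$ and

$$\operatorname{spr}(D_b)\ge\operatorname{spr}(A_b), \tag{9}$$

$$\|D_b\|\le C_1K^{|b|}\quad\text{whenever $sb$ is $(m',K)$-admissible.} \tag{10}$$

*Proof.* **The matrices.** In the smooth case, use the derivatives $D_\tau$. In the convex case, define

$$(D_\tau)_{ji}:=\lim_{\varepsilon\downarrow0}\frac{F_\tau(\varepsilon e_i)_j}{\varepsilon}=\inf_{\varepsilon>0}\frac{F_\tau(\varepsilon e_i)_j}{\varepsilon}.$$

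Write $v=\sum_i a_ie_i$. Monotonicity gives

$$F_\tau(v)_j\ge(D_\tau)_{ji}\,a_i\quad\text{for all }i,j. \tag{11}$$

Let $E$ be the all-ones matrix. For every $\delta>0$ and all sufficiently small $v$, convexity gives

$$F_\tau(v)\le\frac1d\sum_iF_\tau(d\,a_ie_i)\le(D_\tau+\delta E)v. \tag{12}$$

In both cases, let $D_b$ be the product of the matrices $D_\tau$ encountered when $b$ is read after $s$. Then $D_{bb'}=D_{b'}D_b$.

**Proof of (9).** Let $P_u$ be the product of the $D_\tau$ encountered when $u$ is read from time zero. Fix $u$ and let $x_0\to0$ in (4), along a direction maximizing $|A_ux_0|/|x_0|$. This gives

$$\|A_u\|\le C_0\|P_u\|.$$

Here we use the chain rule in the smooth case, and (12) followed by $\delta\to0$ in the convex case. In particular,

$$\|A_b^kA_s\|\le C_0\|D_b^k\|\,\|P_s\|\quad\text{for all }k.$$

For a sufficiently large fixed $N$, the word $b^N$ ends with $s$, so $A_b^N=A_sA_u$ for some word $u$. Thus $\|A_b^{k+N}\|\le\text{const}\cdot\|D_b^k\|$. Taking $k$-th roots proves (9).

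**Proof of (10).** Apply certification to the sequence $sb000\cdots$, starting at time $|s|$. In the smooth case, differentiation at zero bounds every column of $D_b$ by $C$.

In the convex case, each entry of $D_b$ is a sum of at most $d^{|b|}$ products along index paths. Start the abstraction at the unit vector of the first index of a path. By (11), the product along that path is at most a component of the resulting state, and hence at most $C$. Therefore $\|D_b\|\le dC\,d^{|b|}$. ∎

**Theorem 7.2 (Exact Dimension).** Let $1\le m<K$.

1. Every $(m,K)$-stable linear loop has a positive linear abstraction with $1+\min(m,K-m)$ states that certifies $(m,K)$.
2. If a regular abstraction of the witness loop has $d$ states and memory $h\le K-2$, and certifies $(m,K)$, then
$$d\ge1+\min\left(m,\ K-m,\ \left\lfloor\frac{K-h}2\right\rfloor\right).$$

For regular abstractions with memory $h\le|K-2m|$, the worst-case dimension is therefore exactly $1+\min(m,K-m)$.

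*Proof.* Part 1 follows from Lemmas 6.3 and 6.4. For part 2, let $q\ge1$ be the displayed minimum, and suppose that $d\le q$.

**Choice of words.** Put $s:=1^{\bar m-q}0^{m-q}$, so that $|s|=K-2q\ge h$. For $1\le t\le q$, define

$$u_t:=1^t0^{t-1}s,\qquad u'_t:=0^{q-t}1^{q+1-t}.$$

Let $u_0:=s$ and let $u'_0$ be empty. The words

$$b_t:=u'_t\,0^m\,u_t,\qquad 0\le t\le q,$$

are $s$-blocks of length at most $2K$.

**Equal indices cause growth.** For $t\ge1$, the word $u_tu'_t$ begins and ends with $1$ and has $\bar m+1$ ones and $m-1$ zeros. It is a violation contained in a rotation of $b_t$. By (8) and (9), the matrices $D_{b_t}$ have eigenvalues $\lambda_t\in\mathbb C$ with

$$|\lambda_0|\ge4^{-K},\qquad|\lambda_t|\ge4^{-K}\Gamma_*\quad(1\le t\le q). \tag{13}$$

**Different indices are admissible.** Each word $u_t$ and each word $su'_t$ has at most $\bar m$ ones. We claim that $u_tu'_{t'}$ is admissible whenever $t\ne t'$.

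- If $t=0$ or $t'=0$, this follows from the count just made.
- If $1\le t<t'$, the word has $\bar m+1+t-t'\le\bar m$ ones.
- If $t>t'\ge1$, there are $m-1+t-t'\ge m$ zeros between the initial $1^t$ and the final $1^{q+1-t'}$. A violation cannot meet both of these factors. Its ones would therefore all lie in $u_t$ or all lie in $su'_{t'}$, which is impossible.

No violation crosses a separator $0^m$. Hence

$$s\,b_{t_1}\cdots b_{t_N}=(su'_{t_1})\,0^m\,(u_{t_1}u'_{t_2})\,0^m\cdots0^m\,u_{t_N}$$

is admissible whenever consecutive indices differ. By (10), a product of $N$ matrices $D_{b_t}$ with different consecutive indices has norm at most $C_1K^{2KN}$.

**Dependence of eigenvectors.** Since $d\le q$, any $q+1$ vectors in $\mathbb C^d$ are linearly dependent. After rescaling eigenvectors, we obtain $\xi_0,\dots,\xi_q$, not all zero, with

$$D_{b_t}\xi_t=\lambda_t\xi_t,\qquad \xi_0+\dots+\xi_q=0.$$

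Combining these equations gives

$$\xi_t=-\lambda_t^{-1}D_{b_t}\sum_{t'\ne t}\xi_{t'} .$$

Substitute this identity into itself repeatedly:

$$\xi_{t_1}=(-1)^N\sum_{\substack{t_2,\dots,t_{N+1}\\ t_{i+1}\ne t_i}}\frac{D_{b_{t_1}}\cdots D_{b_{t_N}}\,\xi_{t_{N+1}}}{\lambda_{t_1}\cdots\lambda_{t_N}} .$$

There are $q^N\le K^N$ terms. For even $N$, at least half of $t_1,\dots,t_N$ are nonzero. By (13),

$$|\xi_{t_1}|\le C_1\left(\frac{K\cdot K^{2K}\cdot4^K}{\sqrt{\Gamma_*}}\right)^N\max_t|\xi_t|
=C_1\left(\frac{K\kappa}{\sqrt{\Gamma_*}}\right)^N\max_t|\xi_t| .$$

Since $\sqrt{\Gamma_*}\ge\kappa^2>K\kappa$, the right-hand side tends to zero. The index $t_1$ was arbitrary, so every $\xi_t$ vanishes. This is a contradiction. ∎

Without memory, a regular certifying abstraction of the witness loop thus needs as many states as the loop itself. A regular scalar one needs memory $h\ge K-1$, so its update must see an entire window.

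## 8 Application to Stricter Execution Constraints

A designer may accept more executions in exchange for a smaller abstraction. The next theorem quantifies this exchange.

**Theorem 8.1 (Dimension for a Stricter Constraint).** Let $1\le m\le m'<K$.

1. If $m'^2>K(m-1)$, every $(m,K)$-stable linear loop has a positive linear abstraction with two states that certifies $(m',K)$.
2. No regular abstraction of the witness loop with one state and no memory certifies $(m',K)$.
3. For an integer $1\le p\le\bar m'$, put
$$g:=\left\lceil\frac{m'}{\lfloor\bar m'/p\rfloor}\right\rceil,\qquad J:=\left\lfloor\frac{m-1}{g}\right\rfloor .$$
If a regular abstraction of the witness loop has $d$ states and memory $h$, and certifies $(m',K)$, then
$$d+h\ge1+J-\frac{m'-m}{p}. \tag{14}$$

*Proof.* Part 1 follows from Lemmas 6.3 and 6.4.

For part 2, apply Lemma 7.1 with empty $s$. Equations (8) and (9), for the words $0$ and $1^{\bar m+1}$, give $|D_0|\ge1/2$ and $|D_1|\ge\Gamma_*^{1/K}/2$. All powers of $10^{K-1}$ are $(m',K)$-admissible, so (10) gives $|D_1D_0^{K-1}|\le K^K$. This implies $\Gamma_*\le(2K)^{K^2}$, which is false.

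For part 3, suppose that (14) fails. Then $h<J$ and $d\le J<K$.

**Choice of words.** Let $y:=1^p0^g$. In a power of $y$, any $\bar m'+1$ consecutive ones enclose at least $g\lfloor\bar m'/p\rfloor\ge m'$ zeros. All powers of $y$ are therefore $(m',K)$-admissible.

The word $y^J$ has at most $m-1<m'$ zeros, so $Jp\le\bar m'\le\bar m$. Thus $a:=\bar m+1-Jp$ is positive, and $1^ay^J$ contains a violation. The failure of (14) is equivalent to

$$a+(h+d-1)p\le\bar m'. \tag{15}$$

Apply Lemma 7.1 with $s:=y^h$. The words

$$y,\qquad c:=0^{m'}1^ay^h,\qquad b:=c\,y^{J-h}$$

are $s$-blocks, and $|b|\le m'+K\le2K$. By (8) and (9),

$$\operatorname{spr}(D_b)\ge4^{-K}\Gamma_*. \tag{16}$$

**Shortening the repetition.** Put $R:=K^{|y|}$. By (10), all eigenvalues of $D_y$ have modulus at most $R$. For polynomials, use the submultiplicative norm

$$\Bigl\|\sum_j\gamma_jX^j\Bigr\|_R:=\sum_j|\gamma_j|R^j .$$

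The characteristic polynomial $\chi$ of $D_y$ satisfies $\|\chi\|_R\le(2R)^d$. Multiplying a polynomial of degree less than $d$ by $X$ and reducing modulo $\chi$ therefore increases its norm by a factor of at most $(1+2^d)R\le2^KR$. The Cayley–Hamilton theorem now gives

$$D_y^{J-h}=\sum_{j=0}^{d-1}\gamma_jD_y^j,\qquad\sum_{j=0}^{d-1}|\gamma_j|R^j\le(2^KR)^{J-h}. \tag{17}$$

**The shortened words are admissible.** By (17),

$$D_b^N=\sum_{0\le j_1,\dots,j_N<d}\gamma_{j_1}\cdots\gamma_{j_N}\,D_{cy^{j_1}\cdots cy^{j_N}} .$$

By (15), each word $s\,cy^{j_1}\cdots cy^{j_N}$ consists of groups with at most $\bar m'$ ones, separated by $0^{m'}$. It is therefore $(m',K)$-admissible. Equations (10) and (17) yield

$$\|D_b^N\|\le C_1\left(K^{|c|}(2^KR)^{J-h}\right)^N\le C_1\left(2^{K^2}K^{2K}\right)^N .$$

Together with (16), this implies $\Gamma_*\le2^{K^2}\kappa$. But $\Gamma_*\ge\kappa^{K+1}>2^{K^2}\kappa$. ∎

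**Corollary 8.2 (Square-Root Law).** Let $K\to\infty$ with $m\le m'$, $m/K\to\eta$ and $m'/K\to\eta'$, where $0<\eta\le\eta'<1$. Let $d_K$ be the least number such that every $(m,K)$-stable linear loop has a regular abstraction without memory, with at most $d_K$ states, that certifies $(m',K)$. Then

$$d_K=\begin{cases}2\ \text{ for all large }K,&\text{if }\eta'>\sqrt\eta,\\ \Theta(K),&\text{if }\eta'<\sqrt\eta.\end{cases}$$

In the second case, regular abstractions with memory still need $d+h=\Omega(K)$ in the worst case.

*Proof.* If $\eta'>\sqrt\eta$, then eventually $m'^2>K(m-1)$. Parts 1 and 2 of Theorem 8.1 apply.

Let $\eta'<\sqrt\eta$. Theorem 7.2 gives $d_K\le1+K/2$, because certifying $(m,K)$ also certifies $(m',K)$. For fixed $p$ and large $K$, we have $g\le p\eta'/(1-\eta')+2$. Hence (14) gives

$$\liminf_{K\to\infty}\frac{d+h}{K}\ge\frac1p\left(\frac{\eta}{\eta'/(1-\eta')+2/p}-(\eta'-\eta)\right).$$

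As $p\to\infty$, the bracket tends to $(\eta-\eta'^2)/\eta'>0$. A sufficiently large fixed $p$ proves the claim. ∎

Thus, within the regular class, $o(K)$ states and $o(K)$ memory guarantee no better asymptotic execution ratio than two states without memory.

## 9 Application to Multiple Lyapunov Functions

The Lyapunov-based abstraction of [GRUR19, Section 6.2] has another natural extension. Take functions $V_1,\dots,V_d$, each bounded above and below by positive multiples of $|x|$, and impose selected inequalities

$$V_j(A_\sigma x)\le\rho_eV_i(x).$$

Each inequality is an edge $e:i\to j$ with label $\sigma$. Every walk gives a bound on the undisturbed state, and one takes the best. This minimum is in general neither smooth nor convex, so we treat it separately.

**Definition 9.1 (Graph Abstraction).** Consider a finite directed graph whose edges each carry one letter and a rate $\rho_e>0$, together with constants $\alpha,\beta>0$. Along every walk labelled $\sigma_0\cdots\sigma_{k-1}$, run (1) with the rates of that walk, starting from $\alpha|x_0|$. Let $v_k$ be the least resulting value, or $\infty$ if no such walk exists.

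The graph is an *abstraction* if $|x_k|\le v_k$ always holds. It *certifies* $(m,K)$ if there are $C$ and $\mu<1$ such that $v_k\le C\mu^k|x_0|$ for $w\equiv0$ and all $(m,K)$-admissible sequences.

**Theorem 9.2 (Exact Number of Nodes).** Let $1\le m<K$. Every $(m,K)$-stable linear loop has a graph abstraction with $\binom Km$ nodes that certifies $(m,K)$. The witness loop has none with fewer nodes, even if the guarantee is required only for $w\equiv0$.

*Proof.* **Upper bound.** Take $\alpha,\rho,\Gamma$ from (5), and put $\beta:=\alpha$. The nodes are the $\binom Km$ integer tuples

$$0\le z_1\le\dots\le z_{\bar m}\le m.$$

The letter $0$ replaces every $z_j$ by $\min(z_j+1,m)$. The letter $1$ leads to $(0,z_1,\dots,z_{\bar m-1})$. An edge has rate $\rho\Gamma$ if its label is $1$ and its source has $z_{\bar m}<m$. All other edges have rate $\rho$.

After a walk has read $\bar m$ ones, $z_j$ is the number of zeros since the $j$-th most recent one, capped at $m$. Hence every violation ends on an edge of rate $\rho\Gamma$. By (5), every walk labelled $u$ has rate product at least $\|A_u\|/\alpha$. Superposition proves the guarantee.

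On an admissible word, only the first $\bar m$ ones can incur the factor $\Gamma$. The rate product is then at most $\Gamma^{\bar m}\rho^{|u|}$, which proves certification.

**Lower bound.** Suppose there are $d<\binom Km$ nodes. Let $c$ be a word of length $K$ with exactly $\bar m$ ones. All powers of $c$ are admissible, so there are walks labelled $c^N$ whose rate products tend to zero.

It follows that some closed walk labelled $c^{\ell}$, with $1\le\ell\le d$, has rate product less than one. Otherwise, we could delete closed subwalks between copies of $c$, without increasing the product, until fewer than $d$ copies remained. The products would then be bounded away from zero.

Choose such a closed walk for each of the $\binom Km$ words $c$. Two of them, labelled $c^\ell$ and $\tilde c^{\,\tilde\ell}$ with $c\ne\tilde c$, start at the same node. Their concatenation is a closed walk labelled $u:=c^\ell\tilde c^{\,\tilde\ell}$, with rate product less than one. Repeating it and applying the guarantee gives $\operatorname{spr}(A_u)<1$.

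Choose $j$ such that the length-$j$ prefixes of $c$ and $\tilde c$ have different numbers of ones, and let $\Delta\ne0$ be the difference. The windows of length $K$ at offset $j$ in $c\tilde c$ and $\tilde cc$ contain $\bar m+\Delta$ and $\bar m-\Delta$ ones, in some order. A rotation of $u$ therefore contains a violation. Since $|u|\le2dK$ and $d<2^K$, equation (8) gives

$$\operatorname{spr}(A_u)\ge2^{-2dK}\Gamma_*>1,$$

a contradiction. ∎

The lower bound places no restriction on the shape of the functions $V_i$. For $m=K-1$, it gives a planar loop that needs $K$ functions. For $K=2m$, it gives a loop of dimension $m+1$ that needs $\binom{2m}{m}$.

**Remark 9.3 (Robustness of the Witness).** The lower bounds use (8) only for words of length at most $K2^{K+1}$, and each contradiction has strict slack. Spectral radii are continuous. Moreover, $(m,K)$-stability is an open condition, because it is equivalent to $\|A_u\|<1$ for all admissible words of some fixed length. All our lower bounds therefore hold on an open set of $(m,K)$-stable matrix pairs.

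## 10 Conclusion

Every $(m,K)$-stable linear loop with $1\le m<K$ has a positive linear convergence rate abstraction that is valid under arbitrary overload and certifies $(m,K)$. The dimension $1+\min(m,K-m)$ suffices, whatever the dimension of the loop. It is optimal for smooth or convex monotone updates with memory at most $|K-2m|$. Within this class, the worst-case execution ratio that abstractions of sublinear dimension and memory can certify has the asymptotic threshold $\sqrt{m/K}$, and two states attain it.

These are worst-case results. The witness reacts very strongly to violations, and its dimension grows with $\min(m,K-m)$. The constructions take the constants in (3) as input, so they do not decide stability. Apart from the graphs of Section 9, we make no claim about updates outside Definition 4.2. We also leave open the exact trade-off for memory above $|K-2m|$, and the dimension needed when the dimension of the loop is fixed.

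## References

- **[AJ16]** A. A. Ahmadi, R. M. Jungers. Lower bounds on complexity of Lyapunov functions for switched linear systems. *Nonlinear Analysis: Hybrid Systems* 21, 2016.
- **[AJPR14]** A. A. Ahmadi, R. M. Jungers, P. A. Parrilo, M. Roozbehani. Joint spectral radius and path-complete graph Lyapunov functions. *SIAM J. Control Optim.* 52, 2014.
- **[Bel62]** R. Bellman. Vector Lyapunov functions. *J. SIAM Control* 1, 1962.
- **[Bir92]** J.-C. Birget. Intersection and union of regular languages and state complexity. *Inform. Process. Lett.* 43, 1992.
- **[CP71]** J. W. Carlyle, A. Paz. Realizations by stochastic finite automata. *J. Comput. System Sci.* 5, 1971.
- **[Cru91]** R. L. Cruz. A calculus for network delay, Part I. *IEEE Trans. Inform. Theory* 37, 1991.
- **[DT24]** M. Della Rossa, A. Tanwani. Converse Lyapunov results for stability of switched systems with average dwell-time. arXiv:2405.03560.
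- **[GRUR19]** M. Gaukler, T. Rheinfels, P. Ulbrich, G. Roppenecker. Convergence rate abstractions for weakly-hard real-time control. arXiv:1912.09871, revised 2020.
- **[HCLZ20]** C. Huang, K.-C. Chang, C.-W. Lin, Q. Zhu. SAW: A tool for safety analysis of weakly-hard systems. arXiv:2005.07159.
- **[HLZ19]** C. Huang, W. Li, Q. Zhu. Formal verification of weakly-hard systems. *HSCC*, 2019.
- **[HR95]** M. Hamdaoui, P. Ramanathan. A dynamic priority assignment technique for streams with $(m,k)$-firm deadlines. *IEEE Trans. Computers* 44, 1995.
- **[LA17]** S. Linsenmayer, F. Allgöwer. Stabilization of networked control systems with weakly hard real-time dropout description. *IEEE CDC*, 2017.
- **[LSA24]** S. Lang, M. Seidel, F. Allgöwer. Robust performance for switched systems with constrained switching and its application to weakly hard real-time control systems. arXiv:2411.08436.
- **[NJ26]** L. Ninite, R. M. Jungers. Iterative graph lifting for automatic design of path-complete stability certificates. arXiv:2607.00637.
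- **[PEDJ16]** M. Philippe, R. Essick, G. E. Dullerud, R. M. Jungers. Stability of discrete-time switching systems with constrained switching sequences. *Automatica* 72, 2016.
- **[VPM22]** N. Vreman, R. Pates, M. Maggio. WeaklyHard.jl: Scalable analysis of weakly-hard constraints. *IEEE RTAS*, 2022.
- **[VPW+21]** N. Vreman, P. Pazzaglia, J. Wang, V. Magron, M. Maggio. Stability of linear systems under extended weakly-hard constraints. arXiv:2101.11312.
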